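# Learning a Hidden Automaton from One Bit per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a hidden Markov model with $K$ states and binary output can be recovered in polynomial time when its transition graph has bounded degree and its output probabilities are randomly perturbed. The graph may be any strongly connected one. We require that its transitions and states are not too rare, and that the chain is either sticky, or reversible and well conditioned. Earlier guarantees needed an output alphabet that is large compared with the degree, or that grows as a power of $K$. The proof runs a weighted majority algorithm on the set of all walks through the hidden graph and expresses the resulting linear network through observable statistics. We also prove that on expanders of degree $d$, recovery needs $K^{\Omega(\log d/\log\log d)}$ outputs. For sticky random walks, polynomial learning is therefore possible exactly when the degree is bounded.

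## I. Introduction

Many data sequences are produced by a mechanism with a large number of internal states and very few output symbols. One would like to recover the mechanism from the sequence. For hidden Markov models this is known as the *overcomplete* learning problem.

Consider a mechanism with $K$ states that emits one bit per step. A window of $\ell$ outputs supplies $2^\ell$ statistics, so a window of length $O(\log K)$ could determine the model through polynomially many numbers. Huang, Ge, Kakade and Dahleh [4] showed that such windows suffice for generic parameters. This does not give an efficient algorithm by itself, because the statistics may be needed to superpolynomial precision.

The spectral methods of Mossel and Roch [2] and Hsu, Kakade and Zhang [3] apply when the output distributions of the states are linearly independent, which needs at least $K$ symbols. Bhaskara, Chen, Perreault and Vijayaraghavan [6] obtain polynomial time for sparse, well conditioned chains with perturbed outputs of dimension $K^{\Omega(1)}$.

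The closest work is that of Sharan, Kakade, Liang and Valiant [5], who set out to locate the boundary between tractable and intractable overcomplete models. They learn well conditioned chains with little mass on short cycles and random outputs of small support, provided the degree is at most a small power of the alphabet size. They also show that polynomially many samples fail on random regular graphs of degree $K^{\Omega(1)}$. For binary output, this leaves open the range of degrees from two to $K^{o(1)}$.

We close this gap for sticky chains and for well conditioned reversible chains. Every bounded degree is tractable, on every connected graph (Theorem 2). Every unbounded degree is intractable, however slowly it grows (Theorem 1 and Corollary 1).

Our construction resembles an idea of Macleod [1]: multiplicative updates [9] on an exponentially large pool of finite state predictors can be collected into a linear network with $K$ nodes, which alternately rescales the weight at each node and passes it along the connections. We use such a network to prove that hidden states are visible in the output. The identity we need is elementary, and is also the familiar forward recursion (see Vovk [10]). No theorem of [1] is assumed.

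Three other ideas have precedents. Freund et al. [7] studied arbitrary graphs with random labels, although there, as in Cheng's recent work on random automata [8], the learner sees the input that drives the machine. Counting the walks that imitate a given path is standard in scenery reconstruction with many colours [11]. Our way of simulating repeated observations is similar in spirit to the synthetic bits of [12].

## II. Generation using finite state automata

An automaton driven by an unseen random input moves as a Markov chain. We attach a coin to each of its states.

**Definition 1 (The finite state source).** A $K$-state source, $K\ge2$, consists of

- an irreducible stochastic $K\times K$ matrix $P$, with stationary row vector $\pi$;
- a label $\theta_s\in[0,1]$ for each state $s$.

The active state $X_t$ moves according to $P$. Given the states, the outputs $Y_t\in\{0,1\}$ are independent with means $\theta_{X_t}$. A learner sees only the outputs. It *recovers the source to accuracy $\varepsilon$* if it returns $(\hat P,\hat\theta)$ that, after one relabelling of the states, agrees with $(P,\theta)$ to within $\varepsilon$ in every entry.

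We write $D=\operatorname{diag}(\theta)$, $\mathbf 1$ for the all-ones column, and $e_s$ for the coordinate columns. We use $\|f\|_\pi^2=\sum_s\pi(s)f(s)^2$ and the associated operator norm. Then $\|D\|_\pi\le1$, and $\|P\|_\pi\le 1$ by Jensen's inequality.

**Definition 2 (Admissible chain).** The matrix $P$ is $(d,\gamma,M)$-admissible if

- **(A1)** every row and every column has at most $d$ nonzero entries;
- **(A2)** the transitions of probability at least $\gamma$ form a strongly connected graph, and $\pi(s)\ge 1/M$ for all $s$;
- **(A3)** $\|I-P^r\|_\pi\le1-\gamma$ for $r=1$ or for $r=2$.

Note that $M\ge K$. Condition (A3) holds in two common cases.

1. The chain is *sticky*: $P(s,s)\ge p=(1+\gamma)/2$ for all $s$. Then $P=pI+(1-p)Q$ with $Q$ stochastic and $\pi Q=\pi$, so $\|I-P\|_\pi\le2(1-p)=1-\gamma$. Reversibility is not needed.
2. The chain is reversible and all its eigenvalues have modulus at least $\sqrt\gamma$. Then $\|I-P^2\|_\pi\le1-\gamma$.

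The *$p$-lazy walk* on a graph is $pI+(1-p)Q$, where $Q$ is the simple random walk. For fixed $p\in(1/2,1)$, it is admissible on every connected graph of bounded degree, with constant $d,\gamma$ and $M=O(K)$.

**Definition 3 (Smooth labels).** The labels are $\phi$-smooth if they are independent and each has a density on $[0,1]$ bounded by $\phi$.

For example, an adversary may choose for each state an interval of length $1/\phi$, from which the label is drawn uniformly.

## III. Relative Sparsity

We can now state the question:

> **"How many transitions may leave each state before polynomially many output bits no longer reveal the source?"**

The following theorem gives one half of the answer.

**Theorem 1.** Fix $p\in[0,1)$. There is $d_0$ such that the following holds for $d\ge d_0$. Let $G$ be a simple $d$-regular graph on $K$ vertices whose simple random walk has all nontrivial eigenvalues of modulus at most $d^{-1/3}$. Let $P$ be the $p$-lazy walk on $G$, started from stationarity, with independent uniform labels. A learner that sees
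$$N\le K^{\ln d/(20\ln\ln d)}$$
outputs recovers the source to accuracy $(1-p)/(4d)$ with probability less than $1/2$, even if it knows $G$.

This accuracy is a quarter of the probability of crossing an edge. No limit is placed on the learner's computation. The proof is in the Appendix.

## IV. Revealing the Hidden States

A *walk* is a sequence $t_1,\dots,t_k$ with all $P(t_i,t_{i+1})>0$. A *path* is a walk whose states are distinct. We treat a walk as a predictor that announces $\theta_{t_i}$ at time $i$.

**Definition 4 (Weighted majority network).** Let $q_1,\dots,q_k$ be polynomials. Give each walk the initial weight $\prod_iP(t_i,t_{i+1})$, and at time $i$ multiply its weight by $q_i(\theta_{t_i})$. The associated network is
$$Z=q_1(D)\,P\,q_2(D)\,P\cdots P\,q_k(D). \tag{1}$$

Expanding the product shows that $Z(a,b)$ is the total final weight of the walks from $a$ to $b$. We allow signed weights.

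**Theorem 2.** Fix $d\ge2$, $\gamma\in(0,1)$ and $\phi\ge1$. There are a constant $C$ and an algorithm with the following property. Let $P$ be $(d,\gamma,M)$-admissible and let the labels be $\phi$-smooth. With probability at least $1-1/K$ over the labels, the following holds for all $\varepsilon,\delta\in(0,1)$ and every initial state. Given $K,M,\varepsilon,\delta$ and a single run of $\lceil (M/(\varepsilon\delta))^C\rceil$ outputs, the algorithm recovers the source to accuracy $\varepsilon$ with probability at least $1-\delta$. Its running time is polynomial in $M/(\varepsilon\delta)$.

The proof rests on two facts.

1. A network of logarithmic degree can place almost all its weight on one chosen path.
2. Such a network is close to a polynomial of logarithmic degree in $P$ and $DP$, whose moments can be measured.

The networks depend on the unknown labels and appear only in the analysis. They certify that a standard spectral algorithm is well conditioned.

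Throughout this section, implied constants depend only on $d,\gamma,\phi$. We set
$$k=\lfloor\log_dK\rfloor+1,\qquad\text{so that}\qquad d^{k-1}\le K<d^k.$$
All walks have $k$ states, and there are at most $Kd^{k-1}\le d^{2k}$ of them.

### *Separating the predictors*

Call distinct states *near* if they have a common predecessor or a common successor. At most $2d^2$ states are near a given one. Put
$$g(s)=\min\big(\{1\}\cup\{|\theta_s-\theta_t|:t\text{ is near }s\}\big).$$

**Lemma 1.** There is a constant $c\in(0,1)$ such that, with probability at least $1-1/K$:

- **(a)** $|\theta_s-\theta_t|\ge\Delta:=1/(3\phi K^3)$ for all $s\ne t$;
- **(b)** $\sum_i(\theta_{s_i}-\theta_{t_i})^2\ge ck$ for every path $(s_i)$ and every walk $(t_i)$ with $t_i\neq s_i$ for all $i$;
- **(c)** $\prod_i g(s_i)\ge c^k$ for every path $(s_i)$.

*Proof.* Part (a) fails with probability at most $\binom K2\,2\phi\Delta\le1/(3K)$.

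For any forest $F$ on the states and any $f\ge0$, integrating out one leaf at a time gives
$$\mathbb E\prod_{\{s,t\}\in F}f(|\theta_s-\theta_t|)\le\Big(2\phi\int_0^1f\Big)^{|F|}. \tag{2}$$

Fix a path $(s_i)$, a set $\mathcal I$ of indices, and states $t_i\ne s_i$ for $i\in \mathcal I$. The arcs $s_i\to t_i$ have distinct tails and include no loops. Hence the cycles of the underlying multigraph are vertex disjoint, and each has at least two edges. Delete one edge from each cycle. At least $|\mathcal I|/2$ edges remain, and they form a forest. The deleted edges form a matching, which is also a forest.

For (b), take $\mathcal I=\{1,\dots,k\}$ and apply (2) to the first forest with $f(x)=e^{-x^2/c}$. If $2\phi\sqrt c\le1$, Markov's inequality gives
$$\Pr\Big[\sum_i(\theta_{s_i}-\theta_{t_i})^2<ck\Big]\le e^k(2\phi\sqrt c)^{k/2}.$$
There are at most $d^{4k}$ choices of the path and the walk.

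For (c), apply (2) to both forests with $f(x)=x^{-1/2}$. By Cauchy–Schwarz,
$$\mathbb E\prod_{i\in \mathcal I}|\theta_{s_i}-\theta_{t_i}|^{-1/4}\le(4\phi)^{k/2}.$$
So $\prod_{i\in \mathcal I}|\theta_{s_i}-\theta_{t_i}|<c^k$ has probability at most $(4\phi\sqrt c)^{k/2}$. There are at most $d^{2k}(2d^2+1)^k\le d^{6k}$ choices of the path, of $\mathcal I$, and of states $t_i$ near $s_i$.

Choose $c$ so that $e\,d^6(4\phi\sqrt c)^{1/2}=1/(3d)$. Then each of (b) and (c) fails with probability at most $(3d)^{-k}\le1/(3K)$. ∎

From now on we fix labels satisfying Lemma 1.

### *Isolating one path*

Call a path *strong* if all its transitions have probability at least $\gamma$. Every state begins a strong path. Indeed, in the graph of (A2), fewer than $d^{k-1}\le K$ states lie within $k-2$ steps of it, so a shortest route to some state contains at least $k$ states. Reversing the edges shows that every state also ends a strong path.

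The *size* of a polynomial, in commuting or noncommuting variables, is the sum of the absolute values of its coefficients. Size is submultiplicative. We write $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix, and set $\eta=1/(4KM)$.

**Lemma 2.** For every strong path $s_1,\dots,s_k$ there is a network (1), of degree $O(\log M)$ and size $M^{O(1)}$ as a polynomial in $P$ and $D$, such that
$$\|Z-e_{s_1}e_{s_k}^{\mathsf T}\|_\infty\le\eta .$$

*Proof.* Let $R_i$ consist of the states other than $s_i$ that are successors of $s_{i-1}$ (if $i>1$) or predecessors of $s_{i+1}$ (if $i<k$). These states are near $s_i$, and $|R_i|\le2d$. For an integer $h\ge1$ define
$$q_i(x)=\big(1-(x-\theta_{s_i})^2\big)^h\prod_{t\in R_i}\frac{x-\theta_t}{\theta_{s_i}-\theta_t}.$$
The first factor is a multiplicative update for the square loss, with learning rate $h$. The second removes any predictor that joins or leaves the path. We have $q_i(\theta_{s_i})=1$, and on $[0,1]$,
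$$|q_i(x)|\le e^{-h(x-\theta_{s_i})^2}g(s_i)^{-2d}.$$

There are three kinds of walk.

- The path itself ends with weight $\omega=\prod_iP(s_i,s_{i+1})\ge\gamma^k$.
- A walk that agrees with the path at some times but not at all times disagrees at a time $i$ adjacent to a time of agreement. Then $t_i\in R_i$, and its weight is zero.
- A walk that disagrees at all times has its weight multiplied by a factor of modulus at most $e^{-hck}c^{-2dk}$, by Lemma 1(b) and (c).

The initial weights of the walks from any one state sum to $1$. After dividing $q_1$ by $\omega$, we therefore have
$$\|Z-e_{s_1}e_{s_k}^{\mathsf T}\|_\infty\le e^{-hck}c^{-2dk}\gamma^{-k}.$$
Take the least $h$ for which this is at most $\eta$. Then $hk=O(\log M)$. The degree of $Z$ is at most $k(2h+2d+1)$, and its size is at most $\gamma^{-k}4^{hk}(2/c)^{2dk}$. ∎

### *Making the network observable*

Put $A_0=P$ and $A_1=DP$. For a binary word $w$, let $A_w=A_{w_1}\cdots A_{w_{|w|}}$. In the stationary source,
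$$\pi A_w\mathbf 1=\mathbb E\prod_{i:\,w_i=1}Y_i. \tag{3}$$
The network contains powers of $D$, which correspond to several tosses of the same coin. The source gives only one toss before it moves. We use (A3) to undo the moves between tosses.

**Lemma 3.** There is $\ell=O(\log M)$, depending only on $M,d,\gamma,\phi$, such that for every strong path there is a matrix $Z'=\sum_{|w|\le\ell}c_wA_w$ with
$$\sum_w|c_w|\le M^{O(1)},\qquad\|Z'-e_{s_1}e_{s_k}^{\mathsf T}\|_\infty\le2\eta .$$

*Proof.* Let $R=I-P^r$ and $\rho=1-\gamma$, so that $\|R\|_\pi\le\rho$. Then $P^r\sum_{j\ge0}R^j=I$, and hence
$$D=A_1A_0^{\,r-1}\sum_{j\ge0}R^j. \tag{4}$$

Let $Z$ be the network of Lemma 2, with degree $m=O(\log M)$ and size $\Lambda=M^{O(1)}$. Substitute (4) for every $D$ in every monomial of $Z$. Keep the terms in which the exponents of $R$ have *sum* at most $J$, and call the result $Z'$. (Truncating each series separately would give degree of order $\log^2M$.)

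Since $\|A_0\|_\pi,\|A_1\|_\pi\le1$, the terms discarded from a monomial with $m'\le m$ occurrences of $D$ have total norm at most
$$\sum_{j_1+\dots+j_{m'}>J}\rho^{\,j_1+\dots+j_{m'}}\le\rho^{J/2}(1-\sqrt\rho)^{-m}.$$
Also $\|\cdot\|_\infty\le\sqrt M\,\|\cdot\|_\pi$ for matrices. Thus
$$\|Z-Z'\|_\infty\le\sqrt M\,\Lambda\,\rho^{J/2}(1-\sqrt\rho)^{-m},$$
which is at most $\eta$ for a suitable $J=O(\log M)$.

Each monomial leaves at most $\binom{J+m'}{m'}\le2^{J+m}$ terms. On writing $R=I-A_0^r$, each term becomes a polynomial in $A_0,A_1$ of size at most $2^J$ and degree at most $2m+2J$. ∎

Let $U$ be the $2^\ell\times K$ matrix with rows $\pi A_w$, and $V$ the $K\times2^\ell$ matrix with columns $A_w\mathbf 1$, for $|w|=\ell$. We write $\sigma_K$ for the $K$-th largest singular value.

**Lemma 4.** Both $\sigma_K(U)$ and $\sigma_K(V)$ are at least $M^{-O(1)}$.

*Proof.* Since $A_0\mathbf 1=\mathbf 1$ and $\pi A_0=\pi$, shorter words can be padded with zeros. So $Z'\mathbf 1$ is a combination of columns of $V$, and $\pi Z'$ is a combination of rows of $U$. In both cases the coefficients have absolute sum $M^{O(1)}$.

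For a strong path beginning at $s$, the column $Z'\mathbf 1$ is within $2\eta$ of $e_s$ in every entry. For a strong path ending at $s$, the row $\pi Z'/\pi(s)$ is within $2\eta M=1/(2K)$ of $e_s^{\mathsf T}$ in every entry.

Doing this for all $s$ gives matrices $C_1,C_2$ of spectral norm $M^{O(1)}$ with
$$\|VC_1-I\|_2\le\tfrac12,\qquad\|C_2U-I\|_2\le\tfrac12.$$
Hence $\sigma_K(V)\ge1/(2\|C_1\|_2)$ and $\sigma_K(U)\ge1/(2\|C_2\|_2)$. ∎

### *Recovery*

We complete the proof of Theorem 2 with the spectral method of [2], [3]. Define
$$H=UV,\qquad H_0=UA_0V,\qquad H_1=UA_1V.$$
These matrices have $M^{O(1)}$ entries, each a moment (3) with $|w|\le2\ell+1$.

**Estimating the moments.** Let $f$ have $\pi$-mean zero. Follow a shortest route in the graph of (A2) from a maximum of $f$ to a minimum. Cauchy–Schwarz gives
$$\langle f,(I-P)f\rangle_\pi=\tfrac12\sum_{s,t}\pi(s)P(s,t)\big(f(s)-f(t)\big)^2\ge\frac{\gamma}{2MK}\|f\|_\pi^2 .$$
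So on mean-zero functions, $\sum_{j<n}P^j=(I-P^n)(I-P)^{-1}$ has norm at most $4MK/\gamma$ for every $n$.

Consider the stationary sequence $\prod_{i:w_i=1}Y_{t+i}$. Its covariance at lag $|w|+j$, for $j\ge0$, is $\pi A_wP^jf$, where $f=A_w\mathbf 1-(\pi A_w\mathbf 1)\mathbf 1$. Here $\|f\|_\pi\le1$ and $0\le\pi A_w\le\pi$ entrywise. The average of $n$ consecutive terms therefore has variance at most
$$\frac{2|w|+8MK/\gamma}{n}.$$

Starting from a fixed state multiplies the probability of any event by at most $M$. By Chebyshev's inequality and a union bound, $M^{O(1)}/(\zeta^2\delta)$ outputs give estimates $\hat H,\hat H_0,\hat H_1$ with all entries accurate to $\zeta$, with probability at least $1-\delta$. We take $\zeta=\varepsilon M^{-C'}$ for a large constant $C'$.

**Solving for the source.** Let the columns of $S_L$ and $S_R$ be the top $K$ left and right singular vectors of $\hat H$. Put
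$$W=S_L^{\mathsf T}U,\qquad F=S_L^{\mathsf T}HS_R=W(VS_R).$$
By Weyl's inequality and Lemma 4,
$$\sigma_K(F)\ge\sigma_K(U)\sigma_K(V)-2\|\hat H-H\|_2\ge M^{-O(1)}.$$
Hence $F^{-1}$, $W$ and $W^{-1}=VS_RF^{-1}$ have norm $M^{O(1)}$. So does $P^{-1}$, since (A3) gives $\|P^{-1}\|_\pi\le1/\gamma$. Now
$$T_a:=S_L^{\mathsf T}H_aS_RF^{-1}=WA_aW^{-1},\qquad T:=T_1T_0^{-1}=WDW^{-1}.$$

The eigenvalues of $T$ are the labels, and its spectral projections are $\Pi_s=We_se_s^{\mathsf T}W^{-1}$. The column of $H$ indexed by the all-zero word is $U\mathbf 1$, and multiplying it by $S_L^{\mathsf T}$ gives $z=W\mathbf 1$. Then $\Pi_sz=We_s$ is the $s$-th column of $W$. Finally, $P=W^{-1}T_0W$.

The algorithm evaluates these formulas with $\hat H,\hat H_0,\hat H_1$ in place of $H,H_0,H_1$. All matrices and inverses involved have norm $M^{O(1)}$, so the errors in $T_0$, $T$ and $z$ are $M^{O(1)}\zeta$.

By Lemma 1(a), the resolvent of $T$ on the circle of radius $\Delta/3$ about $\theta_s$ has norm at most $3\|W\|_2\|W^{-1}\|_2/\Delta=M^{O(1)}$. The resolvent of the estimate $\hat T$ thus differs from it by $M^{O(1)}\zeta$ on this circle. Integrating around the circle gives a spectral projection $\hat\Pi_s$ within $M^{O(1)}\zeta$ of $\Pi_s$. It has rank one, and its eigenvalue $\operatorname{tr}(\hat T\hat\Pi_s)$ is within $M^{O(1)}\zeta$ of $\theta_s$. The $K$ circles account for all eigenvalues of $\hat T$.

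The resulting errors in $W$ and $P$ are again $M^{O(1)}\zeta$, so all errors are at most $\varepsilon$ when $C'$ is large. Every step is linear algebra in dimension $M^{O(1)}$ at inverse polynomial precision, and takes polynomial time. This proves Theorem 2. ∎

### *The threshold*

**Corollary 1.** Fix $p\in(1/2,1)$ and a function $d(K)\ge 2$. Consider stationary $p$-lazy walks on connected graphs with $K$ vertices and maximum degree at most $d(K)$, with independent uniform labels. A learner that uses $\operatorname{poly}(K/\varepsilon)$ outputs, and for all large $K$ recovers each such source to accuracy $\varepsilon$ with probability at least $2/3$, exists if and only if $d(K)$ is bounded. In that case it can run in polynomial time.

*Proof.* If $d(K)$ is bounded, apply Theorem 2 with $M=O(K)$.

Otherwise fix a large even $d$. Friedman's theorem [13] states that, for fixed $\xi>0$, a random $d$-regular graph has all nontrivial adjacency eigenvalues of modulus at most $2\sqrt{d-1}+\xi$ with probability tending to one. So graphs satisfying Theorem 1 exist for all large $K$, and they belong to the class for infinitely many $K$. The learner's exponent must then be at least $\ln d/(20\ln\ln d)$. Since $d$ is arbitrary, no polynomial suffices. ∎

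## V. Discussion

For any fixed $p\in(0,1)$ and large fixed $d$, the walks of Theorem 1 have all eigenvalues at least $p/2$, so they are admissible. The two theorems then apply to the same sources: recovery takes polynomial time, and the exponent must grow with $d$. We have not determined the best exponent, and ours also depends on $\gamma$ and $\phi$.

Larger alphabets are covered by applying Theorem 2 to the indicator of one symbol. Only the probabilities of that symbol need be smooth. Replacing the middle observation in $H_1$ by the indicator of another symbol recovers that symbol's probabilities in the same basis $W$.

Condition (A3) cannot simply be omitted. If two states have identical rows and identical columns in $P$, the stationary output depends only on the sum of their labels. We do not know whether a constant lower bound on the least singular value of $P$ suffices for nonreversible chains. The walk with $p=0$ on a random regular graph of bounded degree also remains open. The results of [5] and [6], with their larger outputs, cover some chains that fail (A3).

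## Appendix: Why Unbounded Degree Hides the Source

We prove Theorem 1. As in [5], we compare the information in the observable statistics with the information in the model. To reach slowly growing degrees, we use a renewal identity and a fractional moment bound.

Let $Q$ be the simple random walk on $G$, so that $\pi$ is uniform. Put
$$\beta=1-p,\qquad\lambda=d^{-1/3},\qquad Q_0=Q-\mathbf 1\pi,\qquad S=pI+\beta Q_0.$$
Then $\|Q_0\|_\pi\le\lambda$ and $P=S+\beta\mathbf 1\pi$. We use the convention $0^0=1$.

**Renewal.** Let $O_1=D$ and $O_0=I-D$. A nonempty output word $y=y_1\cdots y_n$ has probability
$$\mu(y)=\pi O_{y_1}PO_{y_2}\cdots PO_{y_n}\mathbf 1 .$$
Let $b(y)$ be the same expression with $S$ in place of $P$. Regard $\mu$ and $b$ as formal series of words, multiplied by concatenation. Splitting at the first factor $\beta\mathbf 1\pi$ gives $\mu=b+\beta b\mu$, that is, $1+\beta\mu=(1-\beta b)^{-1}$. For two labellings $\theta,\theta'$ it follows that
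$$\mu-\mu'=(1+\beta\mu)(b-b')(1+\beta\mu').$$
In each outer factor, the coefficients of the words of any one length are nonnegative and sum to at most $1$. Therefore
$$\sum_{|y|=N}|\mu(y)-\mu'(y)|\le N\sum_y|b(y)-b'(y)|. \tag{5}$$

**Coordinates.** Expand each $S$ as $pI+\beta Q_0$. The factors $Q_0$ cut the word into $a\ge1$ blocks. Suppose these have lengths $n_1,\dots,n_a\ge1$ and contain $j_1,\dots,j_a$ ones. Let $\iota$ denote this list of data, and define
$$B_{n,j}=\binom njD^j(I-D)^{n-j},\qquad x_\iota(\theta)=\beta^{a-1}p^{\sum_i(n_i-1)}\,\pi B_{n_1,j_1}Q_0\cdots Q_0B_{n_a,j_a}\mathbf 1 .$$
The $\prod_i\binom{n_i}{j_i}$ words with these data contribute equal terms, whose sum is $x_\iota(\theta)$. Hence
$$\sum_y|b(y)-b'(y)|\le\sum_\iota|x_\iota(\theta)-x_\iota(\theta')|. \tag{6}$$
Each $B_{n,j}$ is diagonal with entries in $[0,1]$, so
$$|x_\iota(\theta)|\le w_\iota:=\lambda^{a-1}p^{\sum_i(n_i-1)}.$$

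**Few coordinates matter.** Set
$$L=\ln(1/\lambda),\qquad\alpha=\frac{3\ln L}{L},\qquad\kappa=\frac2{(\alpha\beta)^2}.$$
For $d\ge d_0$ we have $0<\alpha\le1$ and $\lambda^\alpha\kappa=L^{-3}\kappa\le1/2$. Since $p^\alpha\le1-\alpha\beta$,
$$\sum_{n\ge1}(n+1)p^{\alpha(n-1)}\le\frac{2}{(1-p^\alpha)^2}\le\kappa .$$
Consequently
$$\sum_\iota w_\iota^\alpha\le\sum_{a\ge1}\lambda^{\alpha(a-1)}\kappa^a\le2\kappa. \tag{7}$$

Let $\tau=K^{-1/(2\alpha)}$. By (7), at most $2\kappa\sqrt K$ indices have $w_\iota\ge\tau$, and the remaining $w_\iota$ sum to at most $2\kappa\tau^{1-\alpha}=2\kappa\sqrt K\,\tau$.

Define the *signature* of $\theta$ to be the list of integers $\lfloor x_\iota(\theta)/\tau\rfloor$ over the indices with $w_\iota\ge\tau$. By (5) and (6), two labellings with the same signature give output laws within total variation distance $3N\kappa\sqrt K\,\tau$.

Since $d<K$, we have $1/\alpha=O(\log K)$ and $\kappa=O(\log^2K)$, with constants depending only on $p$. After increasing $d_0$, and with it $K$, we may assume
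$$(4/\tau)^{2\kappa\sqrt K}\le2^{K/2},\qquad12\kappa\le\sqrt K,\qquad\frac1{2\alpha}-1\ge\frac{\ln d}{20\ln\ln d}.$$
The first inequality bounds the number of signatures by $2^{K/2}$. The last gives $N\tau\le1/K$. Together with the second, it shows that equal signatures give output laws within total variation distance $1/4$.

**Counting correct answers.** Let $\varepsilon=\beta/(4d)$ and fix an answer $(\hat P,\hat\theta)$. The off-diagonal entries of $P$ are $0$ or $4\varepsilon$. Any relabelling that makes the answer correct is therefore an isomorphism from $G$ to the graph formed by the off-diagonal entries of $\hat P$ that exceed $2\varepsilon$.

Following a spanning tree of $G$ shows that there are at most $Kd^{K-1}$ such isomorphisms. For each one, the uniform labels match $\hat\theta$ to within $\varepsilon$ with probability at most $(2\varepsilon)^K\le(2d)^{-K}$. Thus an answer chosen independently of $\theta$ is correct with probability at most $K2^{-K}$.

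Choose one representative labelling for each signature. Replace the learner's data by data generated from the representative of the signature of $\theta$. This changes its probability of success by at most $1/4$. For each fixed representative, the learner's answer is independent of $\theta$. Summing over the signatures, the original probability of success is at most
$$\tfrac14+2^{K/2}\cdot K2^{-K}<\tfrac12 .\qquad∎$$
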